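\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\YY}{{\mathcal Y}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Sub}{{\mathrm{Sub}}}

\title{Mean edit distances determine the law\\ of a finite random tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite rooted trees, ordered or unordered, with labels in a finite
set, under the edit distance with unit insertions and deletions and a constant
relabelling cost. If there are at least two labels, the mean distances from a
random tree to all fixed trees determine its law. For unlabelled trees the same
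is true of the mean distances to all fixed forests. Only differences of mean
distances are used, so no moment assumption is needed. As an application, the
Kolmogorov--Smirnov-type test built on mean distances is consistent against all
alternatives to a law of finite mean size. The invariance principle, in
contrast, may fail. For an ordered subcritical Galton--Watson law $\nu$ that
allows branching, it holds exactly when $\sum_x\sqrt{\nu(x)}<\infty$; otherwise
we find the exponent of the rate of convergence.
\end{abstract}

\section{Introduction}

Samples of trees arise in the study of proteins, languages and genealogies.
Trees cannot be added, but distances between them can be averaged. A natural
summary of a random tree $T$ with law $\nu$ is therefore the function
$g(y)=\E\,d(T,y)$ of a reference point $y$. Balding, Ferrari, Fraiman and Sued
(2009) based a goodness-of-fit test on the statistic
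\begin{equation}\label{stat}
 D_N=\sup_y|g_N(y)-g(y)|,
\end{equation}
where $g_N(y)$ is the average distance from $y$ to a sample of $N$ trees. Such a
test can detect every alternative only if $g$ determines $\nu$. This fails for
their weighted Hamming metric: Busch et al.\ (2009) show that $g$ then carries
exactly the vertex marginals, and recover $\nu$ under a Markov hypothesis.
Balding et al.\ ask whether their results can be carried over to other metrics,
among them the edit distance.

We show that under the edit distance $g$ determines the whole law, and we find
when the invariance principle survives for subcritical Galton--Watson trees.

Our trees are finite and rooted, with labels in a finite set and no bound on the
number of offspring. Inserting or deleting a vertex costs $1$ and changing a
label costs a constant $\rho\in(0,2]$. Siblings may be ordered or not. With at
least two labels, we prove that $\nu$ is determined by the changes in $g$ caused
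by relabelling the root of a reference tree (Theorem~\ref{main}). For unlabelled
trees we allow the reference points to be forests, and we express a cumulative
distribution function of $T$ through just two values of $g$
(Theorem~\ref{two}). Both results hold for all laws.

The map $\nu\mapsto g$ is well understood on spaces of negative type, where it is
injective exactly when the negative type is strong; see Lyons (2013,
Remark~3.4), who credits part of this to Klebanov and to Nickolas and Wolf. The
same remark records injectivity on separable $L^p$ spaces, $1<p<\infty$, due to
Linde and to Gorin and Koldobskii. These results do not apply here, since the
edit distance is not of negative type. Other methods, such as the distance
profiles of Dubey, Chen and M\"uller (2024), use the whole law of $d(T,y)$. We
know of no earlier identification theorem for mean edit distances. Our proof uses
reference trees that contain many copies of nearly all trees up to a given size.
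Removing a few of these trees changes the distance to arbitrarily large trees,
and the main step is to cancel this effect by comparing two consecutive sizes.

The same construction bounds \eqref{stat} from below. Balding et al.\ prove an
invariance principle for every law when their weights decay fast enough. Here,
for ordered subcritical Galton--Watson trees that allow branching, it holds if
and only if $\sum_x\sqrt{\nu(x)}<\infty$. Otherwise
$\E D_N=N^{\eta-1+o(1)}$, where $\eta>1/2$ is the exponent of convergence of
$\sum_x\nu(x)^s$ (Theorem~\ref{gw}). For unlabelled trees with subcritical
Binomial$(2,p)$ offspring the transition is at $p=0.0947\ldots$.

Section~\ref{smetric} describes the metric and Section~\ref{sident} contains the
identification theorems. Sections~\ref{slln} and~\ref{sinv} treat the law of
large numbers and the invariance principle. The tests are in
Section~\ref{stests}, and negative type is discussed in Section~\ref{sneg}.

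\section{The edit metric on rooted trees}\label{smetric}

Let $\LL$ be a finite nonempty set of labels. Let $\FF$ be the set of finite
rooted forests with vertices labelled in $\LL$, up to isomorphism, and let
$\TT\subset\FF$ be the set of trees, that is, of forests with exactly one
component. In the \emph{ordered} model, components and siblings are ordered from
left to right; in the \emph{unordered} model they are not. Statements apply to
both models unless we say otherwise. We write $|x|$ for the number of vertices of
$x$, and $c(x)$ for the tree obtained by placing a new root with label $c$ above
the forest $x$. For a word $u=u_1\dots u_i$ we put $u(x)=u_1(\cdots u_i(x))$.

When a vertex is \emph{deleted}, its children take its place. An
\emph{insertion} is the inverse operation. Both cost $1$, and relabelling a
vertex costs $\rho\in(0,2]$. The \emph{edit distance} $d(x,y)$ is the least cost
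of transforming $x$ into $y$. The usual choice is $\rho=1$, while $\rho=2$
amounts to using only insertions and deletions. If $|\LL|=1$ we set $\rho=2$.

A \emph{subforest} of $x$ is a forest obtained from $x$ by deletions, and
$\Sub_n(x)$ is the set of subforests with $n$ vertices. A \emph{matching} of $x$
into $y$ is a bijection between a set of vertices of $x$ and a set of vertices of
$y$ that preserves, in both directions, the ancestor relation and (in the ordered
model) the left-to-right order. A matched pair with labels $a,b$ scores
$\sigma(a,b)=2-\rho\one\{a\ne b\}$. If $S(x,y)$ is the largest total score of a
matching, then
\begin{equation}\label{tai}
 d(x,y)=|x|+|y|-S(x,y);
\end{equation}
see Tai (1979) and, for the unordered model, Zhang, Statman and Shasha (1992).

\paragraph{Stem and crown}
Two vertices are \emph{comparable} if one is an ancestor of the other. The
\emph{stem} of a forest $x$ is the set of vertices comparable with all the others.
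The remaining vertices form the \emph{crown} $x^\circ$, which is either empty or
has at least two components. The stem of a tree is a path $v_1,\dots,v_k$
descending from the root, with the crown below it. Its labels
$\ell_1\dots\ell_k$ form the \emph{stem word}. We write $x^{(j)}$ for $x$ with
$v_1,\dots,v_j$ deleted, so that $x^{(0)}=x$ and $x^{(k)}=x^\circ$. A tree with
empty crown is a \emph{path}, and a path is \emph{constant} if all its labels are
equal.

We use three simple facts repeatedly. Deleting a stem vertex leaves the crown
unchanged, whereas deleting a crown vertex makes the crown smaller. A matching of
$x$ into $y$ that uses a stem vertex of $x$ has its image in a single component
of $y$. Finally, for $2\le n\le|x|$, all members of $\Sub_n(x)$ are trees if and
only if $|x^\circ|<n$.

A \emph{class} is the set of all trees with a given size, a given root label and
a given nonzero crown size.

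\begin{lemma}\label{escape}
Let $A$ be a set of trees with $n$ vertices. Assume that $A$ is contained in a
class, or that $A=\{t\}$ with $t$ not a constant path. Then
$\Sub_n(z)\not\subset A$ for every forest $z$ with $|z|>n$.
\end{lemma}

\begin{proof}
We may assume that $A\neq\emptyset$, so $n\ge2$, and that $|z|=n+1$. If $z$ is
disconnected, so is some member of $\Sub_n(z)$. If $z$ is a tree with nonempty
crown, deleting the root and deleting a crown vertex give different crown sizes,
so one of the results is not in $A$. If $z$ is a path and $\Sub_n(z)\subset A$,
then $A=\{t\}$ and $z$ carries two different labels. Deleting one or the other
gives two different paths, a contradiction.
\end{proof}

\paragraph{Random trees}
The space of reference points is
\[
 \YY=\TT\ \hbox{ if }|\LL|\ge2,\qquad \YY=\FF\ \hbox{ if }|\LL|=1 .
\]
Let $T$ have law $\nu$ on $\TT$. If $\E|T|<\infty$, put $g(y)=\E\,d(T,y)$ for
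$y\in\YY$. Since $|d(T,y)-d(T,y')|\le d(y,y')$, the \emph{increments}
\[
 g(y)-g(y'):=\E\,[d(T,y)-d(T,y')]
\]
are defined for every law. For a finite signed measure $\mu$ on $\TT$ we write
$\mu f=\sum_x\mu(x)f(x)$.

\section{Mean distances determine the law}\label{sident}

\paragraph{Unlabelled trees}
Denote the only label by $\bullet$. Let $\preceq$ be any linear order on $\TT$
that sorts trees by increasing size, and trees of equal size by decreasing crown
size.

\begin{thm}\label{two}
Let $|\LL|=1$ and $t\in\TT$. Let $y_t$ be the forest obtained by repeating $|t|$
times the list of all trees $x\preceq t$. Then, for every law $\nu$ on $\TT$,
\[
 \P(T\preceq t)=\tfrac12\bigl[1+g(\bullet(y_t))-g(y_t)\bigr].
\]
In particular, the increments of $g$ on $\FF$ determine $\nu$.
\end{thm}

\begin{proof}
Put $n=|t|$ and $y=y_t$. We prove that for every tree $x$,
\begin{equation}\label{half}
 d(x,\bullet(y))-d(x,y)=2\,\one\{x\preceq t\}-1 .
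\end{equation}
By \eqref{tai}, the left side is $1-[S(x,\bullet(y))-S(x,y)]$, and the bracket
lies in $[0,2]$. If $x\preceq t$, both scores equal $2|x|$. Suppose $x\succ t$. It
suffices to find an optimal matching of $x$ into $y$ that omits the root of $x$,
since the two roots can then be matched.

Take an optimal matching that uses the root. Its domain is a tree $z\preceq t$, so
some vertex $v$ of $x$ lies outside $z$. Let $z'$ be the subforest of $x$ obtained
from $z$ by adding $v$ and deleting the root. If $v$ is comparable with all
vertices of $z$, we have exchanged two stem vertices, and $z'$ is isomorphic to
$z$. Otherwise $z'$ has a larger crown than $z$, so either $z'$ is disconnected or
$z'\prec z$. In every case $z'$ has at most $n$ components, all $\preceq t$. Hence
$z'$ is a subforest of $y$. As $|z'|=|z|$, this gives the required matching.
\end{proof}

\paragraph{Labelled trees}
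We now state the main result.

\begin{thm}\label{main}
Let $|\LL|\ge2$ and $\rho\in(0,2]$. Every law $\nu$ on $\TT$ is determined by the
increments
\[
 g(c(w))-g(b(w)),\qquad b,c\in\LL,\ w\in\FF .
\]
In particular, two laws of finite mean size with the same mean distance to every
tree are equal.
\end{thm}

Fix $n\ge2$. A set $A$ of trees with $n$ vertices is \emph{admissible} if
$\rho=2$, or if each of its members can be moved out of $A$ by relabelling one
vertex. For a forest $z$ put
\[
 \chi_A(z)=\one\{|z|\ge n,\ \Sub_n(z)\subset A\}.
\]
A linear combination of the functions $\chi_A$, with $A$ admissible, is called a
\emph{function of level $n$}. Such a function vanishes when $|z|<n$ or
$|z^\circ|\ge n$.

Let $W_A$ be the set of forests whose components have at most $n$ vertices and are
not in $A$. Define
\[
 S_A(x)=\max_{w\in W_A}S(x,w),\qquad K_{c,A}(x)=\max_{w\in W_A}S(x,c(w)).
\]
Let $w_M$ repeat $M$ times the list of all allowed components. A matching of $x$
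meets at most $|x|$ components, so both maxima are attained at $w_M$ when
$M\ge|x|$. Therefore
\begin{equation}\label{limit}
 K_{c,A}(x)-K_{b,A}(x)=\lim_{M\to\infty}\bigl[d(x,b(w_M))-d(x,c(w_M))\bigr],
\end{equation}
and the bracket is bounded by $\rho$ in absolute value.

To describe how $K_{c,A}$ depends on $A$, put
$\theta=\min\{1,(2-\rho)/\rho\}\in[0,1]$. For a function $F$ on $\FF$ and a tree
$x$, set $Q_c^nF(x)=0$ if $|x|<n$ or $|x^\circ|\ge n$. Otherwise write $|x|=n+i$,
let $p$ be the first position of $c$ in the stem word of $x$ ($p=\infty$ if there
is none), and set
\begin{equation}\label{Q}
 Q_c^nF(x)=
 \begin{cases}
  F(x^{(p)}) & \hbox{if } p\le i,\\
  F(x)\one\{p>1\} & \hbox{if } i=0,\\
  \theta F(x^{(1)})+(1-\theta)F(x)\one\{p>i+1\} & \hbox{if } 1\le i<p.
 \end{cases}
\end{equation}

\begin{lemma}\label{root}
For admissible $A$ and $b,c\in\LL$ we have, on $\TT$,
\[
 \rho\,(Q_c^n-Q_b^n)\chi_A=(K_{c,\emptyset}-K_{b,\emptyset})-(K_{c,A}-K_{b,A}).
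\]
\end{lemma}

\begin{proof}
Let $x$ have stem word $\ell_1\dots\ell_k$. Suppose a matching of $x$ into $c(w)$
pairs the root of $c(w)$ with a crown vertex. Drop this pair, and match a vertex
from another component of $x^\circ$ to a new one-vertex component of $w$ with the
same label. The score does not decrease. Hence
\begin{equation}\label{rec}
 K_{c,A}(x)=\max\Bigl\{S_A(x),\ \max_{1\le j\le k}
 \bigl[\sigma(\ell_j,c)+S_A(x^{(j)})\bigr]\Bigr\}.
\end{equation}
Notice also that a matching of $x^{(j)}$ into $w\in W_A$ that uses a stem vertex
has at most $n$ pairs.

Assume $|x^\circ|\ge n$. Then $x^\circ$ has a disconnected subforest with $n$
vertices, which belongs to $W_A$. So $S_A(x^\circ)\ge2n$, and
$S_A(x^{(j)})=S_A(x^\circ)$ for all $j$. By \eqref{rec},
$K_{c,\emptyset}(x)-K_{c,A}(x)$ does not depend on $c$, and both sides of the
claimed identity vanish.

Assume from now on that $|x^\circ|<n$. We first check that for $z=x^{(j)}$,
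\begin{equation}\label{SA}
 S_A(z)=2\min\{n,|z|\}-\rho\chi_A(z).
\end{equation}
No matching has more than $\min\{n,|z|\}$ pairs. If $\chi_A(z)=0$, some subforest
of $z$ of that size lies in $W_A$. If $\chi_A(z)=1$, no matching has $n$ pairs
with equal labels, so the score is at most $2n-\rho$. This value is attained by
relabelling a vertex in a member of $\Sub_n(z)$, or by deleting one if $\rho=2$.

It remains to prove $K_{c,\emptyset}(x)-K_{c,A}(x)=\rho\,Q_c^n\chi_A(x)$. This is
clear if $|x|<n$. Let $|x|=n+i$, so $0\le i<k$, and put $e_j=\chi_A(x^{(j)})$. Then
$e_0\le e_1\le\dots\le e_i$. By \eqref{rec} and \eqref{SA}, $K_{c,A}(x)-2n$ is the
largest of the numbers
\[
 -\rho e_0,\qquad \sigma(\ell_j,c)-\rho e_j\quad(1\le j\le i),\qquad
 \sigma(\ell_{i+1},c)-2,
\]
because the terms with $j>i+1$ are at most $-2$. Consequently
\[
 K_{c,A}(x)-2n=
 \begin{cases}
  2-\rho e_p & \hbox{if } p\le i,\\
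  -\rho e_0\one\{p>1\} & \hbox{if } i=0,\\
  \max\{0,\,2-\rho-\rho e_1\} & \hbox{if } i\ge1,\ p=i+1,\\
  \max\{-\rho e_0,\,2-\rho-\rho e_1\} & \hbox{if } i\ge1,\ p>i+1.
 \end{cases}
\]
Subtract this from the value for $A=\emptyset$, where all $e_j$ vanish. The first
three lines give $\rho e_p$, $\rho e_0\one\{p>1\}$ and $\rho\theta e_1$. The last
gives $0$, $\rho\theta$ or $\rho$ according as $(e_0,e_1)$ is $(0,0)$, $(0,1)$ or
$(1,1)$; this is $\rho[\theta e_1+(1-\theta)e_0]$. These values agree with
\eqref{Q}.
\end{proof}

Write $\one_t$ for the indicator of $\{t\}$. If $t$ is not a constant path, then
$\one_t=\chi_{\{t\}}$ by Lemma~\ref{escape}, so $\one_t$ has level $|t|$. For many
trees it also has level $|t|-1$. A \emph{run} of a word is a maximal block of
equal letters. Call a tree \emph{rich} if its stem word has at least four runs.

\begin{lemma}\label{recon}
If $t$ is rich and $|t|=n+1$, then $\one_t$ is a function of level $n$.
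\end{lemma}

\begin{proof}
For any set $E$ of trees with $n$ vertices, inclusion--exclusion gives
\begin{equation}\label{mob}
 \one\{|z|\ge n,\ \Sub_n(z)=E\}=\sum_{A\subset E}(-1)^{|E\setminus A|}\chi_A(z).
\end{equation}
Take $E=\Sub_n(t)$, which consists of trees since $|t^\circ|<n$. By richness, each
label occurs at most $n-1$ times in $t$.

Every $A\subset E$ is admissible. Indeed, let $z\in E$ arise by deleting a vertex
with label $a$, and choose $b\ne a$. Some label of $z$ differs from $b$. Changing
it to $b$ gives a tree with more labels $b$ than $t$, which is not in $E$.

It remains to show that $\Sub_n(z)=E$ implies $z=t$. The largest number of
occurrences of a label in a member of $\Sub_n(z)$ is the minimum of $n$ and its
number of occurrences in $z$. So $z$ and $t$ have the same label counts, and
$|z|=n+1$. Also $|z^\circ|<n$, so $z$ is a tree. The members of $\Sub_n(z)$ with
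the largest crown are those obtained by deleting a stem vertex, and likewise for
$t$. Hence $z^\circ=t^\circ$, and the stem words $u$ of $t$ and $u'$ of $z$ have
the same set of one-letter deletions.

We finish with a known argument on words (see Levenshtein, 2001). Suppose
$u\ne u'$, and let $i_0$ and $j_0$ be the first and last positions where they
differ. Assume that deleting position $i$ of $u$ and position $j$ of $u'$ gives
the same word. If $i\le j$, then $i\le i_0\le j$ and $u_{l+1}=u'_l=u_l$ for
$i\le l<i_0$. So $i$ lies in the same run of $u$ as $i_0$. Symmetrically, if
$i\ge j$, then $i$ lies in the same run as $j_0$. Every $i$ has such a partner
$j$, so $u$ has at most two runs, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\mu$ be the difference of two laws with the same increments. By
\eqref{limit}, bounded convergence and Lemma~\ref{root},
\begin{equation}\label{null}
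 \mu\,Q_c^nF\ \hbox{ does not depend on $c$, for every function $F$ of level $n$.}
\end{equation}

\emph{Step 1: one level.} Let $t$ have root label $r$ and not be a constant path.
Put
\[
 G_{c,t}=\{u(c(t))\,:\,u\hbox{ is a nonempty word without the letter }c\}.
\]
By \eqref{Q},
\[
 \mu\,Q_c^{|t|}\one_t=\mu(t)\one\{c\ne r\}+\mu(c(t))
 +\theta\sum_{b\ne c}\mu(b(t))+\mu(G_{c,t}).
\]
Comparing a label $c\ne r$ with $r$ in \eqref{null}, we obtain
\begin{equation}\label{basic}
 \mu(t)=(1-\theta)\bigl[\mu(r(t))-\mu(c(t))\bigr]+\mu(G_{r,t})-\mu(G_{c,t}).
\end{equation}

\emph{Step 2: two levels.} Let $F$ have both level $n$ and level $n+1$. Then
$R_c(F):=\mu\,(Q_c^{n+1}-Q_c^n)F$ does not depend on $c$. Since $F(z)=0$ when
$|z|\le n$ or $|z^\circ|\ge n$, the function $(Q_c^{n+1}-Q_c^n)F$ vanishes at $x$
unless $|x^\circ|<n$ and $|x|=n+i$ with $i\ge1$. At such $x$, by \eqref{Q}, it
equals
\begin{equation}\label{diff}
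 \theta F(x)\one\{i=1,\,p>1\}+\theta F(x^{(1)})\one\{p=i\ge2\}
 +(1-\theta)F(x)\one\{p=i+1\}.
\end{equation}
We use this to prove that every rich tree $t$ satisfies
\begin{equation}\label{grow}
 |\mu(t)|\le\sum_{b\in\LL}|\mu(b(t))|.
\end{equation}

Suppose first that $\rho<2$, so that $\theta>0$. By Lemma~\ref{recon} we may take
$F=\one_t$ and $n=|t|-1$. Let $r$ be the root label of $t$ and let $c\ne r$. Then
\eqref{diff} gives
\[
 R_r(F)=\theta\sum_{b\ne r}\mu(b(t)),\qquad R_c(F)=\lambda\,\mu(t),
\]
where $\lambda=1$ if $c$ is the second letter of the stem word of $t$, and
$\lambda=\theta$ otherwise. As $\lambda\ge\theta>0$, we get \eqref{grow}.

Suppose now that $\rho=2$, so that $\theta=0$ and all sets are admissible. Fix any
label $c$ and put $n=|t|+1$. We claim that a forest $z$ belongs to $G_{c,t}$ if and
only if $\Sub_n(z)$ consists of trees, has at least two members, and has $c(t)$ as
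its only member with root label $c$.

If $z=u(c(t))\in G_{c,t}$, then $|z^\circ|<n$, only one vertex labelled $c$ has at
least $n-1$ descendants, and the root has another label. So the three conditions
hold. Conversely, they imply $|z^\circ|<n$, so a copy of $c(t)$ in $z$ is rooted in
the stem. If $p$ is the first position of $c$ in the stem word, it follows that
$\Sub_{n-1}(z^{(p)})=\{t\}$. By Lemma~\ref{escape}, $z^{(p)}=t$. Finally $p>1$
because $z\ne c(t)$. This proves the claim.

By the claim and \eqref{mob}, $F=\one_{G_{c,t}}$ has level $n$. It also has level
$n+1$: it is supported on trees with $|z^\circ|<n<|z|$, and $\Sub_{n+1}(z)$
determines $\Sub_n(z)$ when $|z|>n$. Now \eqref{diff} gives
$R_c(F)=\mu(G_{c,t})$ and $R_b(F)=0$ for $b\ne c$. Thus $\mu(G_{c,t})=0$ for every
label $c$, and \eqref{grow} follows from \eqref{basic}.

\emph{Step 3: conclusion.} If $t$ is rich, so is $b(t)$. Iterating \eqref{grow}
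gives
\[
 |\mu(t)|\le\sum_{u\in\LL^j}|\mu(u(t))|\le\sum_{|x|=|t|+j}|\mu(x)|,
\]
which tends to $0$ as $j\to\infty$. So $\mu$ vanishes on rich trees.

For the other trees that are not constant paths, use downward induction on the
number of runs of the stem word. In \eqref{basic}, the tree $c(t)$ and all members
of $G_{r,t}$ and $G_{c,t}$ have more runs than $t$. Hence
$\mu(t)=(1-\theta)\mu(r(t))$. The same applies to $r(t)$, $r(r(t))$ and so on,
whose masses tend to $0$. So $\mu(t)=0$.

Thus $\mu$ is carried by constant paths. Write $b^j$ for the path with $j$ vertices
labelled $b$, and let $c\ne b$. For $j,k\ge1$ and $a\in\LL$,
\[
 S(a^k,b^j)-S(a^k,c(b^{j-1}))=\rho\one\{a=b,\,k\ge j\}-\rho\one\{a=c\}.
\]
The two reference trees differ only in their root label, so
$\sum_{k\ge j}\mu(b^k)=\sum_{k\ge1}\mu(c^k)$ for all $j\ge1$. Taking differences
in $j$ gives $\mu(b^j)=0$.
\end{proof}

For the limit theorems we need a quantitative consequence of these constructions.

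\begin{lemma}\label{shatter}
Let $C$ be a class of trees with $n$ vertices. There are functions
$f_t:\TT\to[-1,1]$, $t\in C$, with $f_t(t)=1$ and with disjoint supports contained
in $\{x:|x|\ge n\}$, such that any two laws $\nu,\nu'$ of finite mean size, with
mean distances $g,g'$, satisfy
\[
 \sup_{y\in\YY}|g(y)-g'(y)|\ \ge\ \frac\rho8\sum_{t\in C}|(\nu-\nu')f_t| .
\]
\end{lemma}

\begin{proof}
Let $A\subset C$. If $|\LL|\ge2$, let $r$ be the root label of $C$, fix $c\ne r$ and
put $f_t=(Q_c^n-Q_r^n)\one_t$. This function is supported on the trees $u(t)$,
with $u$ possibly empty, and has the stated properties by \eqref{Q}. The set $A$ is
admissible (relabel the root), and $\chi_A=\one_A$ by Lemma~\ref{escape}. By
Lemma~\ref{root} and \eqref{limit}, $\rho\sum_{t\in A}f_t$ is a bounded pointwise
limit of signed sums of four functions $d(\cdot,y)$ with $y\in\YY$.

If $|\LL|=1$, the same holds with $f_t=\one_t$. Indeed, choose $\preceq$ so that
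$A$ is an interval and subtract two instances of \eqref{half}.

In both cases $\rho\,|\sum_{t\in A}(\nu-\nu')f_t|\le4\sup_y|g(y)-g'(y)|$. Apply
this to the set of $t$ with $(\nu-\nu')f_t\ge0$ and to its complement in $C$, and
add.
\end{proof}

\section{Law of large numbers}\label{slln}

Assume $\E|T|<\infty$. Let $T_1,T_2,\dots$ be independent with law $\nu$, let
$\nu_N$ be the empirical measure of the first $N$, and put
\[
 g_N(y)=\frac1N\sum_{i=1}^Nd(T_i,y),\qquad D_N=\sup_{y\in\YY}|g_N(y)-g(y)|.
\]
Although $\YY$ is not compact, the uniform law of large numbers is elementary.

\begin{thm}\label{lln}
If $\E|T|<\infty$, then $D_N\to0$ almost surely.
\end{thm}

\begin{proof}
Since $\bigl|d(x,y)-|y|\bigr|\le|x|$, we have
$D_N\le\sum_x|x|\,|\nu_N(x)-\nu(x)|$. Almost surely $\nu_N(x)\to\nu(x)$ for all $x$
and $\sum_x|x|\nu_N(x)\to\E|T|$. Scheff\'e's lemma gives the result.
\end{proof}

\section{Invariance principle}\label{sinv}

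We keep the assumption $\E|T|<\infty$. We say that the \emph{invariance principle}
holds if $\sqrt N(g_N-g)$ converges weakly in $\ell^\infty(\YY)$ to a tight centred
Gaussian process. Our upper bound is the standard one for countable spaces; compare
Durst and Dudley (1981) and Tameling, Sommerfeld and Munk (2019).

\begin{lemma}\label{upper}
Let $B_i\subset\TT$ and $b_i\ge0$ satisfy $\sum_ib_i\nu(B_i)^s<\infty$ for some
$s\in[1/2,1]$. Assume that for $y\in\YY$ and $\nu(x)>0$,
\[
 d(x,y)=\beta_0(y)+\sum_{i\ge1}\beta_i(y)\one_{B_i}(x),
 \qquad|\beta_i(y)|\le b_i\quad(i\ge1).
\]
Then $\E D_N=O(N^{s-1})$. If $s=1/2$, the invariance principle holds.
\end{lemma}

\begin{proof}
We have $g_N-g=\sum_{i\ge1}\beta_i\,[\nu_N(B_i)-\nu(B_i)]$ and
\[
 \E|\nu_N(B)-\nu(B)|\le\min\bigl\{2\nu(B),\sqrt{\nu(B)/N}\bigr\}
 \le2\nu(B)^sN^{s-1}.
\]
This gives the rate. Let $s=1/2$ and multiply the series by $\sqrt N$. The sum of
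its first $I$ terms converges by the central limit theorem in ${\mathbb R}^I$. The
expected supremum norm of the rest is at most $\sum_{i>I}b_i\sqrt{\nu(B_i)}$,
uniformly in $N$, and the same bound holds for the limiting Gaussian series. Let
$I\to\infty$.
\end{proof}

The lower bound is specific to the edit distance.

\begin{lemma}\label{lower}
Let $C$ be a class of trees with $n$ vertices, where $\P(|T|<n)\ge1/2$. There are
random variables $X_N\le8D_N/\rho$ with
\[
 {\rm Var}\,X_N\le\frac1N,\qquad
 \E X_N\ge\frac16\sum_{t\in C}\min\bigl\{\nu(t),\sqrt{\nu(t)/N}\bigr\}.
\]
\end{lemma}

\begin{proof}
Take $X_N=\sum_{t\in C}|(\nu_N-\nu)f_t|$ with $f_t$ from Lemma~\ref{shatter}. The
supports are disjoint, so changing one observation changes $X_N$ by at most $2/N$.
The Efron--Stein inequality gives the bound on the variance.

The variance $v$ of $f_t(T)$ is at least $\nu(t)\P(f_t(T)=0)\ge\nu(t)/2$. For
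$\xi=N(\nu_N-\nu)f_t$ we have $\E\xi^2=Nv$ and $\E\xi^4\le3N^2v^2+4Nv$. By
H\"older's inequality,
\[
 \E|\xi|\ge\frac{(\E\xi^2)^{3/2}}{(\E\xi^4)^{1/2}}
 \ge\frac1{\sqrt7}\min\bigl\{Nv,\sqrt{Nv}\bigr\}
\]
when $v>0$. Divide by $N$, use $2\sqrt7<6$ and sum over $t$.
\end{proof}

\begin{thm}\label{general}
Let $\E|T|<\infty$. The invariance principle holds if
$\sum_x|x|\sqrt{\nu(x)}<\infty$. It fails if the sums
$\sum_{t\in C}\sqrt{\nu(t)}$ are unbounded as $C$ ranges over the classes.
\end{thm}

\begin{proof}
For the first part apply Lemma~\ref{upper} to the singletons, with
$\beta_0(y)=|y|$. For the second, suppose that $\sqrt ND_N$ is tight. By
Lemma~\ref{lower} and Chebyshev's inequality, $\sqrt N\,\E X_N$ is bounded
uniformly in $N$ and in the classes to which the lemma applies. Only finitely many
classes are excluded. Letting $N\to\infty$ shows that the sums are bounded.
\end{proof}

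\paragraph{Galton--Watson trees}
For these the criterion becomes exact. We work in the ordered model. Each vertex
independently has label $a$ and $j$ children with probability $p(a,j)$. We assume
\begin{equation}\label{subcrit}
 \sum_{a,j}j\,p(a,j)<1,\qquad p(a,j)>0\hbox{ for some $a$ and some }j\ge2 .
\end{equation}
For $0<s\le1$ put
\[
 \Phi_s(u)=\sum_{a,j}p(a,j)^su^j,\qquad Z(s)=\sum_x\nu(x)^s,\qquad
 \eta=\inf\{s:Z(s)<\infty\}.
\]

\begin{thm}\label{gw}
For an ordered Galton--Watson tree satisfying \eqref{subcrit}, the following are
equivalent:
\begin{itemize}
\item[\rm(i)] the invariance principle holds;
\item[\rm(ii)] $\sum_x\sqrt{\nu(x)}<\infty$;
\item[\rm(iii)] $\sum_{a,j}\sqrt{p(a,j)}\,u^j\le u$ for some $u>0$.
\end{itemize}
If they fail, then $\eta>1/2$, $\sqrt ND_N\to\infty$ in probability, and
$\E D_N=N^{\eta-1+o(1)}$.
\end{thm}

\begin{proof}
Let $z>0$. Truncating the height shows that $\sum_xz^{|x|}\nu(x)^s$ is the
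increasing limit of the sequence $u_0=0$, $u_{h+1}=z\Phi_s(u_h)$. Hence
\begin{equation}\label{fix}
 \sum_xz^{|x|}\nu(x)^s<\infty\quad\Longleftrightarrow\quad
 z\Phi_s(u)\le u\hbox{ for some }u>0,
\end{equation}
and in that case the sum is a fixed point of $z\Phi_s$. In particular, (ii) and
(iii) are equivalent.

\emph{Upper bound.} Let $1/2\le s<1$ and $u=Z(s)<\infty$. Then $\Phi_s(u)=u$,
$u>1$ and $\Phi_s(1)>1$. Code a tree by the depth-first list of its pairs $(a,j)$.
Call a list \emph{open} if it is a proper, possibly empty, initial part of such a
code. Let $[w]$ be the set of trees whose code begins with $w$. We consider only
lists with $\nu[w]>0$.

Put $h_y(w)=\E(d(T,y)\mid T\in[w])$. Telescoping along the code of $x$ gives
\[
 d(x,y)=g(y)+\sum_{w\ {\rm open}}\ \sum_{a,j}
 \bigl[h_y(w,(a,j))-h_y(w)\bigr]\one_{[w,(a,j)]}(x).
\]
The conditional laws given $[w]$ and given $[w,(a,j)]$ can be coupled so that the
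two trees differ only in the subtree of the next vertex to be explored. With
$m=\E|T|$, these two subtrees have mean sizes $m$ and $1+jm$. Deleting one and
inserting the other shows that the bracket is at most $(j+2)m$ in absolute value.

An open list is determined by giving, for each strict ancestor of the next vertex,
its pair $(a,j)$ and the complete subtrees of its first $i$ children, for some
$0\le i<j$. Therefore $\sum_{w\ {\rm open}}\nu[w]^s=\sum_{k\ge0}\gamma^k$, where
\[
 \gamma=\sum_{a,j}p(a,j)^s\sum_{i=0}^{j-1}u^i=\frac{u-\Phi_s(1)}{u-1}<1 .
\]
Moreover $\sum_{a,j}(j+2)p(a,j)^s\le\gamma+2\Phi_s(1)<\infty$. Since
$\nu[w,(a,j)]=\nu[w]\,p(a,j)$, Lemma~\ref{upper} applies. Thus
$\E D_N=O(N^{s-1})$, and (ii) implies (i).

\emph{Lower bound.} Let $1/2\le s<1$ and $Z(s)=\infty$. By \eqref{fix},
$\Phi_s(u)/u>1$ for all $u>0$. This ratio is lower semicontinuous, and by
\eqref{subcrit} it tends to infinity at $0$ and at $\infty$. So its infimum exceeds
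$1$, and the series in \eqref{fix} diverges for some $z<1$. Hence there is
$\lambda>1$ with $\sum_{|x|=n}\nu(x)^s\ge\lambda^n$ for infinitely many $n$.

Choose labels $a,b$ and $j\ge2$ with $p(a,j)>0$ and $p(b,0)>0$, and put
$\kappa=p(a,j)p(b,0)^{j-2}$. There are at most $(4|\LL|)^n$ trees of size $n$, so
those with $\nu(x)^s\le(4|\LL|)^{-n}$ contribute at most $1$ to the last sum. The
others fall into $O(n)$ groups of the form $q\le\nu(x)<2q$. For a suitable large
$n$ we obtain $q>0$ and a set $\HH$ of trees of size $n$ such that $\nu\ge q$ on
$\HH$ and $|\HH|(\kappa q)^s>1$. Fix $s'\in(s,1)$ with $|\HH|(\kappa q)^{s'}\ge1$.

Let $x_0$ be a single vertex labelled $b$. Given $x_{l-1}$, let $x_l$ have a root
labelled $a$ whose subtrees are, in order, any member of $\HH$, the tree
$x_{l-1}$, and $j-2$ copies of $x_0$. After $L\ge1$ steps we have $|\HH|^L$
distinct trees in one class, each of probability at least $p(b,0)(\kappa q)^L$.
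Let $L$ be least with $(\kappa q)^L\le1/N$. For large $N$, Lemma~\ref{lower}
applies to this class and gives
\[
 \E X_N\ge\tfrac16\,p(b,0)\,|\HH|^L(\kappa q)^L
 \ge\tfrac16\,p(b,0)(\kappa q)^{L(1-s')}\ge\delta N^{s'-1},
\]
with $\delta>0$ independent of $N$. Thus $\E D_N\ge\rho\delta N^{s'-1}/8$. Since
$s'>1/2$ and ${\rm Var}\,X_N\le1/N$, also $\sqrt ND_N\to\infty$ in probability.

Suppose (ii) fails. The lower bound with $s=1/2$ shows that (i) fails, and
comparison with the upper bound shows that $\eta\ge s'>1/2$. To get the exponent,
let $s\uparrow\eta$ in the lower bound and $s\downarrow\eta$ in the upper bound. If
$\eta=1$, replace the latter by $\E D_N\le2\E|T|$.
\end{proof}

\paragraph{Examples}
Take unlabelled ordered trees. For Binomial$(2,p)$ offspring with $0<p<1/2$,
\[
 \min_{u>0}\Phi_s(u)/u=(2+2^s)\bigl(p(1-p)\bigr)^s .
\]
So $\eta$ is the value of $s$ for which this equals $1$, and the invariance
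principle holds if and only if
\[
 p\le\tfrac12\Bigl(1-\sqrt{4\sqrt2-5}\Bigr)=0.0947\ldots
\]
For the geometric offspring law $(1-q)q^j$ with $0<q<1/2$, it holds if and only if
$q\le(2-\sqrt3)/4$. In both families $|T|$ has an exponential tail for all these
parameter values. Such a tail is therefore not enough for the invariance principle.

\section{Statistical applications}\label{stests}

Fix a level $\alpha\in(0,1)$ and a law $\nu_0$ of finite mean size, with mean
distances $g_0$. To test H0: $\nu=\nu_0$, let $q_N$ be the least $q$ with
$\P(D_N>q)\le\alpha$ under $\nu_0$, and reject when
\begin{equation}\label{ks}
 \sup_{y\in\YY}|g_N(y)-g_0(y)|>q_N .
\end{equation}

For two independent samples of size $N$, with empirical measures $\nu_N$ and
$\nu'_N$, we can avoid both the supremum and the moment condition. Enumerate the
pairs $(y_i,y'_i)$ in $\YY$ with $d(y_i,y'_i)\le2$, and put
$\psi_i=d(\cdot,y_i)-d(\cdot,y'_i)$. Take summable weights $\lambda_i>0$ and
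integers $I_N\to\infty$, and apply the permutation test to
\begin{equation}\label{cvm}
 V_N=N\sum_{i\le I_N}\lambda_i\bigl((\nu_N-\nu'_N)\psi_i\bigr)^2 .
\end{equation}

\begin{thm}
Both tests have level at most $\alpha$. If $\nu_0$ has finite mean size and
$\nu\ne\nu_0$ is any law on $\TT$, the test \eqref{ks} almost surely rejects for
all large $N$. The same holds for the test \eqref{cvm} and any two distinct laws
on $\TT$.
\end{thm}

\begin{proof}
The levels are correct by construction. By Theorem~\ref{lln}, $q_N\to0$. If $\nu$
has finite mean size, Theorems~\ref{two} and~\ref{main} give $y\in\YY$ with
$g_N(y)\to g(y)\ne g_0(y)$. Otherwise $g_N(y)\to\infty$ for every $y$. This settles
the first test.

For the second, $|\psi_i|\le2$. Hence, given the pooled sample, the permuted
statistic has mean at most $16\sum_i\lambda_i$. By Markov's inequality the critical
values are bounded. The two identification theorems give an $i$ with
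$(\nu-\nu')\psi_i\ne0$, so $V_N\to\infty$ almost surely.
\end{proof}

When the invariance principle holds, the bootstrap version of $\sqrt N(g_N-g)$ has
the same limit, conditionally in probability, by the theorem of Gin\'e and Zinn
(1990). Under a Galton--Watson null law that violates condition (iii) of
Theorem~\ref{gw}, a test that compares the supremum in \eqref{ks} with any constant
times $N^{-1/2}$ rejects the true hypothesis with probability tending to one.

\section{Edit distance and negative type}\label{sneg}

A metric is of \emph{negative type} if the energy
\[
 {\mathcal E}(\nu,\nu')=-\sum_{x,y}(\nu-\nu')(x)\,(\nu-\nu')(y)\,d(x,y)
\]
is nonnegative for all finitely supported laws. Cortes, Haffner and Mohri (2004)
showed that the edit distance of strings lacks this property. For trees, five
points with a single label suffice.

The trees $x_1=\bullet(\bullet(\bullet))$ and $x_2=\bullet(\bullet\,\bullet)$ are at
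distance $2$. Both are at distance $1$ from each of
\[
 \bullet(\bullet),\qquad\bullet(\bullet(\bullet\,\bullet)),\qquad
 \bullet(\bullet(\bullet)\,\bullet),
\]
and these three trees are at mutual distance $2$. Let $\nu$ give masses
$1/2+\varepsilon$ and $1/2-\varepsilon$ to $x_1$ and $x_2$, and let $\nu'$ be
uniform on the other three. Then ${\mathcal E}(\nu,\nu')=4\varepsilon^2-1/3$. This
is negative at $\varepsilon=0$ and zero at $\varepsilon=1/\sqrt{12}$. So the
energy can vanish for two laws with disjoint supports, although $g$ separates all
laws.

\section{Final remarks}

For unlabelled trees we needed forests as reference points. Trees with two labels
serve as well, by Theorem~\ref{main}. We do not know whether unlabelled trees
alone suffice. Similarly, a random string is a random path, so its law is
determined by its mean distances to trees. We do not know whether its mean
Levenshtein distances to strings suffice. Costs that depend on the labels are not
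covered by our proofs.

The reference points used to examine trees of size $n$ have large degrees and size
at least exponential in $n$, even when the data have bounded degrees. We have no
analogue of the minimal cut algorithm of Busch et al.\ (2009) for the supremum
\eqref{stat}. The statistic \eqref{cvm} needs only finitely many edit distances,
each computable in polynomial time in the ordered model (Zhang and Shasha, 1989).
It would be useful to know which small reference trees give good power against
specific alternatives.

\end{document}
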